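# The Sample Complexity of Convex Stochastic Majorization-Minimization: From Square-Root to Cube-Root Rates

Claude

*Autonomous unpublished manuscript*

**Abstract** Quadratic Majorization-Minimization (MM) methods precondition the gradient with a metric that changes from point to point. We determine how many unbiased noisy gradients are needed to minimize a convex function described in such a metric. Let $R$ bound the initial distance to a minimizer in each of the metrics. Let $\sigma^2$ bound the variance of a gradient in the metric of the query point, and $\bar\sigma^2\ge\sigma^2$ its variance in the metric of any point. For accuracies $\varepsilon\le\sigma^2$ that are small compared with $R^2$, the worst-case number of samples over all dimensions is, up to absolute constants,

$$\min\left\{\frac{\bar\sigma^2R^2}{\varepsilon^2},\ \frac{\sigma^2R^4}{\varepsilon^3\ln(R^2/\varepsilon)}\right\}.$$

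When only $\sigma$ is controlled, the optimal error after $n$ samples is thus of order $(n\ln n)^{-1/3}$, and the classical rate $n^{-1/2}$ cannot be reached. The lower bound holds for all randomized algorithms, with Gaussian noise and exact function values. Two explicit schemes attain it. We prove a similar result under quadratic growth. We also show that the full-space SABRINA iteration, with any deterministic stepsizes in $(0,1]$, has worst-case error at least of order $n^{-1/3}$ on planar problems where $n^{-1/2}$ is achievable.

**Keywords** Stochastic optimization, Majorization-Minimization, variable metric, minimax rates, lower complexity bounds.

## 1 Introduction

Our subject is the computation of an approximate solution to

$$\underset{x\in\mathbb R^N}{\text{minimize}}\quad F(x),\tag{1}$$

for a convex differentiable function $F$ whose gradient is observed with random errors. In a fixed Euclidean geometry, the cost of these errors is well understood. If they have variance $\sigma^2$ and a minimizer lies within distance $R$, then of order $\sigma^2R^2/\varepsilon^2$ samples are necessary and sufficient to reach a small accuracy $\varepsilon$ [13, 15].

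Many algorithms do not work in a fixed geometry. In quadratic Majorization-Minimization (MM), each point $x$ comes with a matrix $A(x)$ that defines a quadratic upper bound on $F$ and serves as a preconditioner [6]. These matrices can fit $F$ much better than a multiple of the identity, and they can differ greatly from one point to another.

Chouzenoux and Fest [5] studied the stability of this approach through their stochastic subspace algorithm SABRINA. They assume $\eta I\preceq A(x)\preceq\nu I$ along the iterates, and a noise proportional to the gradient at a level below $\eta/\nu$. They prove almost sure asymptotic results, and a rate for strongly convex functions. They read their noise condition as a sign that a faster metric must be paid for in robustness, and they ask for rates without strong convexity.

Such a trade-off could come from the proof, from the algorithm, or from the problem itself. We separate these possibilities for convex functions, in a noise model that extends theirs by a non-vanishing variance. The answer depends on whether the noise follows the metric. We therefore distinguish the variance $\sigma^2$ in the metric of the query point from the variance $\bar\sigma^2$ in the metrics of other points. The main results are:

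- **A lower bound for all algorithms.** In sufficiently high dimension, and for small $\varepsilon\le\sigma^2$, the classical cost $\sigma^2R^2/\varepsilon^2$ is multiplied by a factor of order $\min\{\bar\sigma^2/\sigma^2,\ q/\ln q\}$, where $q=R^2/\varepsilon$. The hard instances have Gaussian noise.
- **Two schemes that match this bound.** One of them keeps the rate $n^{-1/2}$, with no dependence on $\nu/\eta$, whenever $\bar\sigma$ is comparable to $\sigma$.
- **Consequences for full-space SABRINA.** Under quadratic growth, its noise term is optimal up to a logarithm when only $\sigma$ is controlled. On convex problems with identically distributed noise, and with deterministic stepsizes in $(0,1]$, it is suboptimal by a power of $n$.

Section 2 fixes the notation and describes the two schemes. Section 3 contains the oracle model, the assumptions and the technical lemmas, including the construction of the hard instances. The upper and lower bounds are Theorems 1 and 2 in Section 4. Section 5 deals with SABRINA, and Section 6 concludes.

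## 2 Background and proposed formulation

### 2.1 Notations

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner product and norm, $\preceq$ for the Loewner order, and $\|u\|_A^2=\langle u,Au\rangle$. The closed ball of center $x$ and radius $r$ is $\mathbb B(x,r)$, and $t_+=\max\{t,0\}$. The point $x^*$ is a minimizer of $F$, and $x^\circ$ is the initial point. We set

$$f(x)=F(x)-F(x^*),\qquad \mathcal D(y,x)=F(y)-F(x)-\langle\nabla F(x),y-x\rangle .$$

Along a sequence $(x_k)$ we abbreviate $f_k=f(x_k)$, $\nabla_k=\nabla F(x_k)$ and $A_k=A(x_k)$. The symbols $O(\cdot)$ and $\asymp$ hide absolute constants only.

### 2.2 Stochastic quadratic MM

A *majorant metric* for $F$ is a measurable map $A$, with symmetric positive definite values, such that

$$(\forall x,y\in\mathbb R^N)\qquad F(y)\le F(x)+\langle\nabla F(x),y-x\rangle+\tfrac12\|y-x\|^2_{A(x)}.\tag{2}$$

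Given a noisy gradient $g_k=\nabla_k+e_k$, a stepsize $\gamma_k$ and a matrix $D_k$ of search directions, SABRINA [5] sets

$$x_{k+1}=x_k-\gamma_kD_k(D_k^\top A_kD_k)^{-1}D_k^\top g_k.$$

When $D_k$ spans the whole space, this is the variable metric stochastic gradient iteration

$$x_{k+1}=x_k-\gamma_kA_k^{-1}g_k.\tag{3}$$

### 2.3 Two restarted schemes

Both of our schemes run in cycles. A cycle starts from a point $x_0$, and its output starts the next cycle. It also uses *centers* $c_k$, which will be either $c_k=x^\circ$ or $c_k=x_k$.

**Scheme F (frozen metric).** Choose a stepsize $\gamma$ and a length $K$. Set $w_0=c_0$ and, for $k=1,\dots,K$,

$$x_k=\frac{x_0+8w_{k-1}}9,\qquad w_k=w_{k-1}-\gamma A_0^{-1}g_k,\tag{4}$$

where $g_k$ is one noisy gradient at $x_k$. The output is $\hat x=\frac1K\sum_{k=1}^Kx_k$. A single metric is used during the cycle.

**Scheme A (accumulated metric).** Choose $q\ge8$ and a batch size $b$. Put

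$$M=\Big\lceil\frac q{\ln q}\Big\rceil,\qquad K=132M,\qquad H=\sum_{l=1}^M\frac1l,\qquad \mu_l=8M\Big(\mathbf 1_{l=1}+\frac1{Hl^2}\Big),\qquad \bar\mu=\sum_{l=1}^M\mu_l.$$

For $k\ge0$, let $g_k$ be the mean of $b$ noisy gradients at $x_k$, and let $z_k=x_k-A_k^{-1}g_k$ be the corresponding MM update. A negative index is read as $0$. Set $w_0=c_0$ and $G_0=\frac M{2q}A_0$. For $k=1,\dots,K$,

$$x_k=\frac{w_{k-1}+\sum_{l=1}^M\mu_lz_{k-l}}{1+\bar\mu},\qquad G_k=G_{k-1}+\frac{A_k}{2q},\qquad w_k=G_k^{-1}\Big(G_{k-1}w_{k-1}+\frac{A_kc_k}{2q}-g_k\Big).\tag{5}$$

The output is $\hat x=\frac1K\sum_{k=1}^Kz_k$.

## 3 Preliminary lemmas

### 3.1 Probabilistic framework

A query at $x$ returns $F(x)$, $A(x)$ and $\nabla F(x)+e(x)$. Given the past, the error $e(x)$ is drawn from a law that depends only on $x$. An *instance* consists of $F$, $A$ and these laws.

An *algorithm* chooses its queries and its output $\hat x$ as measurable functions of the previous answers and of a random seed. It knows the dimension and the constants in the assumptions below. Schemes F and A do not use function values, but the lower bound allows them. Within a cycle, $\mathbb E_k$ denotes the expectation conditional on everything that precedes the sampling at $x_k$.

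### 3.2 Assumptions

**Assumption 1** *$F$ is convex and differentiable, it has a minimizer $x^*$, and $A$ satisfies (2).*

**Assumption 2** *The errors have zero mean. There are a finite $\sigma\ge0$ and $\bar\sigma\in[\sigma,+\infty]$ such that, for all $x,y$,*

$$\mathbb E\|e(x)\|^2_{A(x)^{-1}}\le\sigma^2+\|\nabla F(x)\|^2_{A(x)^{-1}},\tag{6}$$

$$\mathbb E\|e(x)\|^2_{A(y)^{-1}}\le\bar\sigma^2+\|\nabla F(x)\|^2_{A(y)^{-1}}+4\mathcal D(y,x).\tag{7}$$

**Assumption 3** *One of the following holds.*

*(a) (Bounded distance.) $\|x^\circ-x^*\|_{A(x)}\le R$ for all $x$.*

*(b) (Quadratic growth.) $f(x^\circ)\le\Delta$, and there is $q\ge8$ such that $\|x-x^*\|^2_{A(x)}\le2qf(x)$ for all $x$.*

### 3.3 Discussion on the assumptions

The assumptions are invariant under affine changes of variables, and they require no continuity or monotonicity of $A$. If $F$ is $\alpha$-strongly convex and $A\preceq\nu I$, the growth condition holds with $q=\max\{8,\nu/\alpha\}$. A well-chosen metric can give a much smaller $q$.

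The terms that follow $\sigma^2$ and $\bar\sigma^2$ in (6)–(7) only widen the scope of the upper bounds. The hard instances satisfy both inequalities without them. Thanks to these terms, the noise model of [5] falls under the case $\sigma=\bar\sigma=0$. Indeed, if $\eta I\preceq A\preceq\nu I$ and $\mathbb E\|e(x)\|^2\le C^2\|\nabla F(x)\|^2$ with $C\le\eta/\nu$, then

$$\mathbb E\|e(x)\|^2_{A(y)^{-1}}\le C^2\frac\nu\eta\|\nabla F(x)\|^2_{A(y)^{-1}}\le\|\nabla F(x)\|^2_{A(y)^{-1}}.$$

Condition (7) is void when $\bar\sigma=+\infty$. Suppose that $\mathbb E\|e(x)\|^2_{A(x)^{-1}}\le\sigma^2$ for all $x$. Then a finite $\bar\sigma$ is available in three common situations.

1. If $\eta I\preceq A\preceq\nu I$, one can take $\bar\sigma^2=(\nu/\eta)\sigma^2$.
2. If the covariance of $e(x)$ does not depend on $x$, one can take $\bar\sigma=\sigma$.
3. Let $F=\mathbb E F_\xi$, with noisy gradient $\nabla F_\xi$, where each $F_\xi$ is convex and satisfies (2) with the same map $A$. Then one can take $\bar\sigma^2=2\sigma^2$. Indeed, the first inequality of Lemma 1(i) below, applied to each $F_\xi$, gives $\mathbb E\|e(x)-e(y)\|^2_{A(y)^{-1}}\le2\mathcal D(y,x)$ when both errors use the same $\xi$.

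### 3.4 Properties of majorant metrics

**Lemma 1** *Under Assumption 1, the following hold for all $x,y$.*

*(i) $\|\nabla F(x)-\nabla F(y)\|^2_{A(y)^{-1}}\le2\mathcal D(y,x)$. In particular, $\|\nabla F(y)\|^2_{A(y)^{-1}}\le2f(y)$.*

*(ii) For $e\in\mathbb R^N$, set*

$$z=y-A(y)^{-1}(\nabla F(y)+e),\qquad U=f(y)-\tfrac12\|\nabla F(y)\|^2_{A(y)^{-1}}+\|e\|^2_{A(y)^{-1}}.$$

*Then $0\le f(z)\le U$ and*

$$f(x)+\langle\nabla F(x),z-x\rangle+\tfrac14\|\nabla F(x)\|^2_{A(y)^{-1}}\le U.\tag{8}$$

*(iii) For positive definite matrices $Q_l$ and reals $\alpha_l$, we have $\sum_l\alpha_l^2Q_l^{-1}\succeq(\sum_l\alpha_l)^2(\sum_lQ_l)^{-1}$.*

*Proof* (i) Bound $F(y+u)$ from below by convexity at $x$ and from above by (2) at $y$. This gives

$$\langle\nabla F(x)-\nabla F(y),u\rangle-\tfrac12\|u\|^2_{A(y)}\le\mathcal D(y,x).$$

Maximize over $u$. The second claim is the case $x=x^*$.

(ii) Completing the square in (2) gives, for all $u$,

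$$f(z+u)\le f(y)-\tfrac12\|\nabla F(y)\|^2_{A(y)^{-1}}+\tfrac12\|u-A(y)^{-1}e\|^2_{A(y)}\le U+\|u\|^2_{A(y)}.$$

The choice $u=0$ gives the first claim. For (8), take $u=\frac12A(y)^{-1}\nabla F(x)$ and use convexity at $x$.

(iii) Sum the inequalities $\alpha_l^2\|g\|^2_{Q_l^{-1}}\ge2\alpha_l\langle g,u\rangle-\|u\|^2_{Q_l}$ and maximize over $u$. □

### 3.5 A family of hard instances

The instances hide $T$ directions that must be learned one after the other. A scalar variable $s$ records the progress made. The metric is large mainly near the direction being learned, which leaves room for a large noise there. A cone condition ensures that a weak correlation with this direction does not give access to the next one.

Fix integers $T\ge1$ and $L\ge d\ge2$. Write $x=(x^1,\dots,x^T)$ with $x^i\in\mathbb R^L$. The *hidden data* are $d$-dimensional subspaces $E_i\subset\mathbb R^L$, with orthogonal projectors $P_i$, and unit vectors $v_i\in E_i$. Set

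$$\delta=\frac1{3T},\qquad\tau_i=2-\frac{i-1}T\quad(1\le i\le T+1),\qquad x^*=(4v_1,\dots,4v_T),$$

$$\mathcal P_i=\{p\in E_i:\ \|p\|\le1,\ \langle p,v_i\rangle\ge\tfrac12\|p\|\},\qquad S_i(s)=\mathbb B(0,4)\cap\mathbb B(4v_i,8s).$$

Note that $S_i(s)=\mathbb B(0,4)$ for $s\ge1$. For $y\in\mathbb R^L$, $u\in\mathbb R$ and $s\ge0$, define

$$\phi_i(y,u)=\max_{p\in\mathcal P_i}\Big\{\langle p,2u_+v_i-y\rangle-\delta\|p\|-\frac{|u|+1/T}2\|p\|^2\Big\},\tag{9}$$

$$\Psi(x,s)=\frac{s^2}{16}+\sum_{i=1}^T\Big[\phi_i(x^i,\tau_i-s)+\frac12\operatorname{dist}^2(x^i,S_i(s))\Big],\qquad F_1(x)=\min_{s\ge0}\Psi(x,s).\tag{10}$$

**Lemma 2** *Every term of $\Psi$ other than $s^2/16$ is nonnegative and nonincreasing in $s$. The minimum in (10) is attained at a unique $s(x)$, which is continuous in $x$. The function $F_1$ is convex and differentiable, with $\nabla F_1(x)=\nabla_x\Psi(x,s(x))$. It satisfies (2) for the block diagonal metric with weights $1+\beta_i(x)$, where*

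$$\beta_i(x)=\frac1{|\tau_i-s(x)|+1/T},\qquad\sum_{i=1}^T\beta_i(x)\le2T(1+\ln T).\tag{11}$$

*Moreover,*

$$F_1(x^*)=0,\qquad F_1(0)\le\tfrac14,\qquad\max_i\|x^i-4v_i\|^2\le1026\,F_1(x).\tag{12}$$

*Proof* For fixed $p\in\mathcal P_i$, the expression in (9) is an affine function of $y$ plus a piecewise affine function of $u$. The slope of the latter is $\frac12\|p\|^2$ for $u<0$. For $u>0$ it is

$$2\langle p,v_i\rangle-\tfrac12\|p\|^2\ \ge\ \|p\|-\tfrac12\|p\|^2\ \ge\ \tfrac12\|p\|^2.\tag{13}$$

Hence $\phi_i$ is jointly convex and nondecreasing in $u$. Taking $p=0$ shows that $\phi_i\ge0$.

The sets $S_i(s)$ increase with $s$, vary continuously and have a convex graph. The distance terms are therefore jointly convex, continuous and nonincreasing in $s$. So $\Psi$ is continuous, jointly convex and strongly convex in $s$. This gives the claims on $s(x)$ and the convexity of $F_1$.

The objective in (9) is strongly concave in $p$. Its maximizer is thus unique and equal to $-\nabla_y\phi_i$, and this gradient is $(|u|+1/T)^{-1}$-Lipschitz in $y$. Half the squared distance to a closed convex set has a $1$-Lipschitz gradient. The convex function $F_1$ lies below the smooth function $\Psi(\cdot,s(x))$ and touches it at $x$. This proves differentiability, the gradient formula and the majorization. The bound in (11) holds because the $\tau_i$ are spaced by $1/T$.

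Finally, $\Psi(x^*,0)=0$ and $\Psi(0,2)=1/4$. With $r=\operatorname{dist}(x^i,S_i(s))$, the Cauchy–Schwarz inequality gives

$$\|x^i-4v_i\|^2\le(r+8s)^2\le(2+1024)\Big(\frac{r^2}2+\frac{s^2}{16}\Big)\le1026\,\Psi(x,s).\qquad\square$$

We now modify $F_1$ far from the origin, so that very large queries reveal nothing. Let $\varphi(t)=\int_0^t\min\{1,r_+\}\,dr$. Put $\ell=5\sqrt T$, $W=9\ell^2$, $\rho=5W$, and

$$F_2(x)=\tfrac12\|x\|^2+2\ell\sqrt{W^2+\|x\|^2}-3\ell W,\qquad F=F_1+W\varphi\Big(\frac{F_2-F_1}W\Big).\tag{14}$$

We say that $x$ is *blocked at $j$* if

$$|\langle v_j,x^j\rangle|\le\tfrac12\|P_jx^j\|\qquad\text{and}\qquad\|P_ix^i\|\le\delta\ \text{ for all } i>j.\tag{15}$$

Let $j(x)$ be the smallest such index, if there is one. Fix $\nu\ge T(5+2\ln T)$ and $B>0$. The metric $A(x)$ is block diagonal with blocks $a_i(x)I_L$. The weights and the noise are defined as follows.

- If $\|x\|<\rho$, then $a_{j(x)}(x)=\nu$, and $a_i(x)=\max\{3+\beta_i(x),\nu/T\}$ for the other indices. The noise is $\frac B{\sqrt d}\xi$ in block $j(x)$, with $\xi$ standard Gaussian on $E_{j(x)}$, and zero in the other blocks. There is no noise if $j(x)$ does not exist.
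- If $\|x\|\ge\rho$, then $a_i(x)=\max\{3,\nu/T\}$ for all $i$, and there is no noise.

**Lemma 3** *The pair $(F,A)$ satisfies Assumption 1, and (12) holds with $F$ in place of $F_1$. For all $x$,*

$$\nu/T\le a_i(x)\le\nu,\qquad\sum_ia_i(x)\le3\nu.\tag{16}$$

*The answer to a query with $\|x\|\ge\rho$ does not depend on the hidden data.*

*Proof* The map $(a,b)\mapsto a+W\varphi((b-a)/W)$ is convex and nondecreasing in each variable. So $F$ is convex and differentiable, and $F\ge F_1$.

Each block of the gradient of $F_1-\frac12\|\cdot\|^2$ is minus the sum of a point of $\mathcal P_i$ and a point of $\mathbb B(0,4)$. This function is therefore $\ell$-Lipschitz, and its value at $0$ lies in $[0,\frac14]$. It follows that $Z=F_2-F_1$ is $3\ell$-Lipschitz and that

$$\ell\|x\|-3\ell W-\tfrac14\ \le\ Z(x)\ \le\ 3\ell\|x\|-\ell W.$$

Thus $F=F_1$ at $0$ and at $x^*$, which gives (12) for $F$. For $\|x\|\ge\rho$ we have $Z(x)>W$, so $F=F_2-W/2$ near $x$.

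Let $\theta=\varphi'(Z(x)/W)\in[0,1]$, and let $\mathcal D_1,\mathcal D_2$ be the analogues of $\mathcal D$ for $F_1,F_2$. Since $\varphi'$ is $1$-Lipschitz,

$$\mathcal D(y,x)\le(1-\theta)\mathcal D_1(y,x)+\theta\,\mathcal D_2(y,x)+\frac{9\ell^2}{2W}\|y-x\|^2.$$

The last coefficient is $1/2$, and $\nabla^2F_2\preceq2I$. So (2) holds with weights $3+\beta_i(x)$, and with weights $3$ when $\theta=1$. Finally, (16) follows from (11), from $\beta_i\le T$ and from the choice of $\nu$. □

**Lemma 4** *Let $x$ be blocked at $j$. Then $\nabla F(x)$ is the sum of a vector $r$ and of $\alpha v_j$ placed in block $j$, with $|\alpha|\le2$. The quantities $r$, $\alpha$, $s(x)$ and $F(x)$ are functions of*

$$x,\qquad(E_i,v_i)_{i<j},\qquad E_j,\qquad\langle v_j,x^j\rangle.\tag{17}$$

*Proof* We first show that $s(x)\ge\tau_{j+1}$. Write $P_jx^j=tv_j+t'v'$, where $v'\in E_j$ is a unit vector orthogonal to $v_j$ and $t'\ge0$. By (15), $t'\ge\sqrt3|t|$. The unit vector $p_0=\frac12v_j-\frac{\sqrt3}2v'$ belongs to $\mathcal P_j$ and satisfies $\langle p_0,x^j\rangle\le0$. Hence

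$$\lambda:=\max\{\langle p,\tfrac2Tv_j-x^j\rangle:\ p\in\mathcal P_j,\ \|p\|=1\}\ge\tfrac1T.$$

At $(y,u)=(x^j,1/T)$, the maximizer in (9) has norm $\min\{1,T(\lambda-\delta)/2\}\ge1/3$. Using this same vector for larger $u$, we obtain from (13)

$$\phi_j(x^j,u)\ge\phi_j(x^j,1/T)+\tfrac5{18}(u-1/T)\qquad(u\ge1/T).$$

The slope of $s^2/16$ is at most $1/4$ on $[0,2]$, and the remaining terms of $\Psi$ are nonincreasing in $s$. For $0\le s<\tau_{j+1}$ we therefore have

$$\Psi(x,s)-\Psi(x,\tau_{j+1})\ge\big(\tfrac5{18}-\tfrac14\big)(\tau_{j+1}-s)>0.$$

The minimization in (10) can thus be restricted to $s\ge\tau_{j+1}\ge1$. For such $s$, all the sets $S_i(s)$ equal $\mathbb B(0,4)$. For $i>j$ we have $\tau_i-s\le0$ and $\|P_ix^i\|\le\delta$, so $\phi_i$ and its gradient in $x^i$ vanish.

It remains to examine $\phi_j$. By uniqueness and symmetry, its maximizer has the form $p=\alpha_1v_j+\alpha_2P_jx^j$, where we take $\alpha_2=0$ if $P_jx^j=0$. Two choices of $v_j$ having the same inner product with $x^j$ are exchanged by an isometry of $E_j$ that fixes $P_jx^j$. So the value of $\phi_j$ and the coefficients $\alpha_1,\alpha_2$ depend on $v_j$ only through this inner product. Projecting $p$ orthogonally to $P_jx^j$ and using (15) gives $\frac{\sqrt3}2|\alpha_1|\le\|p\|\le1$.

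This proves the statement for $F_1$. It extends to $F$ because $\nabla F=(1-\theta)\nabla F_1+\theta\nabla F_2$, where $\theta\in[0,1]$ depends only on $x$ and $F_1(x)$. □

## 4 Complexity analysis

### 4.1 Expected decrease over one cycle

In this subsection, $x_0$ is fixed and the centers are assumed to satisfy, for some $q\ge8$ and $\zeta\ge0$,

$$\|c_k-x^*\|^2_{A_k}\le2q(f_k+\zeta)\qquad(0\le k\le K).\tag{18}$$

**Proposition 1** *Under Assumptions 1–2 and (18), Scheme F with $0<\gamma\le1/48$ and $K=\lceil16q/\gamma\rceil$ satisfies*

$$\mathbb Ef(\hat x)\le\frac{5f_0+\zeta}{16}+\frac{\gamma\bar\sigma^2}2.$$

*Proof* Set $\mathcal D_k=\mathcal D(x_0,x_k)\ge0$. Lemma 1(i) gives $\|\nabla_k\|^2_{A_0^{-1}}\le4\mathcal D_k+4f_0$. With (7), this yields

$$\mathbb E_k\|g_k\|^2_{A_0^{-1}}\le12\mathcal D_k+8f_0+\bar\sigma^2.$$

By (4), $w_{k-1}-x_k=\frac18(x_k-x_0)$. Hence

$$\langle\nabla_k,w_{k-1}-x^*\rangle\ge f_k+\tfrac18(\mathcal D_k+f_k-f_0).$$

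For $V_k=\frac1{2\gamma}\|w_k-x^*\|^2_{A_0}$, we deduce that

$$\mathbb E_kV_k\le V_{k-1}-f_k+\big(\tfrac18+4\gamma\big)f_0+\big(6\gamma-\tfrac18\big)\mathcal D_k+\tfrac\gamma2\bar\sigma^2\le V_{k-1}-f_k+\tfrac14f_0+\tfrac\gamma2\bar\sigma^2.$$

Sum over $k$, and use the convexity of $f$ and the bound $V_0/K\le(f_0+\zeta)/16$. □

**Proposition 2** *Under Assumptions 1–2 and (18), Scheme A with $b\ge5\ln q$ satisfies*

$$\mathbb Ef(\hat x)\le\frac{f_0}4+2\zeta+\frac{37q\sigma^2}b.$$

*Proof* For $q\ge8$ we have $\sqrt q\le M\le q$, and hence $MH\ge M\ln M\ge q/2$. The weights satisfy $8M\le\bar\mu\le16M$ and $\sum_ll\mu_l=16M$. Define

$$U_k=f_k-\tfrac12\|\nabla_k\|^2_{A_k^{-1}}+\|e_k\|^2_{A_k^{-1}},\qquad V_k=\tfrac12\|w_k-x^*\|^2_{G_k}.$$

Both are nonnegative, and $f(z_k)\le U_k$ by Lemma 1(ii).

Since $\sum_{l=1}^MA_{k-l}\preceq2qG_{k-1}$, Lemma 1(iii) with $\alpha_l=\sqrt{8M/H}/l$ gives

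$$\sum_{l=1}^M\mu_lA_{k-l}^{-1}\succeq8MH\Big(\sum_{l=1}^MA_{k-l}\Big)^{-1}\succeq2G_{k-1}^{-1}.$$

Apply (8) with $x=x_k$ and $y=x_{k-l}$, multiply by $\mu_l$ and sum over $l$. By (5), $\sum_l\mu_l(z_{k-l}-x_k)=x_k-w_{k-1}$, so

$$\langle\nabla_k,x_k-w_{k-1}\rangle+\tfrac12\|\nabla_k\|^2_{G_{k-1}^{-1}}\le\sum_l\mu_lU_{k-l}-\bar\mu f_k.\tag{19}$$

Next, consider

$$\Theta_g(w)=\tfrac12\|w-w_{k-1}\|^2_{G_{k-1}}+\langle g,w\rangle+\tfrac1{4q}\|w-c_k\|^2_{A_k}.$$

Its Hessian is $G_k$, and $w_k$ minimizes $\Theta_{g_k}$. Thus $V_k=\Theta_{g_k}(x^*)-\min\Theta_{g_k}$. The map $g\mapsto\min\Theta_g$ is quadratic with Hessian $-G_k^{-1}$, and it is determined before $g_k$ is drawn. Since $G_k\succeq A_k/(2q)$,

$$\begin{aligned}\mathbb E_k\min\Theta_{g_k}&=\min\Theta_{\nabla_k}-\tfrac12\mathbb E_k\|e_k\|^2_{G_k^{-1}}\\&\ge\langle\nabla_k,w_{k-1}\rangle-\tfrac12\|\nabla_k\|^2_{G_{k-1}^{-1}}-q\,\mathbb E_k\|e_k\|^2_{A_k^{-1}}.\end{aligned}$$

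Combining this with $\langle\nabla_k,x^*-x_k\rangle\le-f_k$, (18) and (19), we get

$$\mathbb E_kV_k\le V_{k-1}-(\bar\mu+\tfrac12)f_k+\sum_l\mu_lU_{k-l}+\tfrac\zeta2+q\,\mathbb E_k\|e_k\|^2_{A_k^{-1}}.$$

Add $(\bar\mu+\frac12)\mathbb E_kU_k$ to both sides. The terms in $f_k$ cancel, and the variance receives the coefficient $\bar\mu+\frac12+q\le18q$. By (6), this variance is at most $(\sigma^2+\|\nabla_k\|^2_{A_k^{-1}})/b$. Its gradient part is absorbed by the negative term of $U_k$, because $18q/b\le4M\le\bar\mu/2$. Therefore

$$\mathbb E_k\big[V_k+(\bar\mu+\tfrac12)U_k\big]\le V_{k-1}+\sum_l\mu_lU_{k-l}+\frac\zeta2+\frac{18q\sigma^2}b.\tag{20}$$

We have $V_0\le\frac M2(f_0+\zeta)$ and $\mathbb EU_0\le f_0+\sigma^2/b$. By induction, all the variables in (20) are integrable. Moreover,

$$\sum_{k=1}^K\sum_l\mu_lU_{k-l}\le\bar\mu\sum_{k=1}^KU_k+16MU_0.$$

Summing (20) over $k$ now gives

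$$\mathbb Ef(\hat x)\le\frac1K\sum_{k=1}^K\mathbb EU_k\le\frac MK\Big(33f_0+\zeta+\frac{32\sigma^2}b\Big)+\zeta+\frac{36q\sigma^2}b.$$

The result follows from $K=132M$. □

### 4.2 Upper bound

The cost of the noise will be expressed through

$$\mathcal S(q,\varepsilon)=\frac q\varepsilon\,\min\Big\{\bar\sigma^2,\ \frac{q\,\sigma^2}{\ln q}\Big\}.\tag{21}$$

**Theorem 1** *Let Assumptions 1–2 hold. Suitably restarted, one of the Schemes F and A returns $\hat x$ with $\mathbb Ef(\hat x)\le\varepsilon$ after*

- *$O\big(R^2/\varepsilon+\mathcal S(R^2/\varepsilon,\varepsilon)\big)$ queries, under Assumption 3(a) and for $0<\varepsilon\le R^2/8$;*
- *$O\big(q\ln(\Delta/\varepsilon)+\mathcal S(q,\varepsilon)\big)$ queries, under Assumption 3(b) and for $0<\varepsilon\le\Delta/2$.*

*Proof* Cycle $r=0,1,\dots$ uses the following parameters, for which (18) holds.

| | $c_k$ | $\Delta_r$ | $q_r$ | $\zeta$ |
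|---|---|---|---|---|
| Assumption 3(a) | $x^\circ$ | $2^{-r}R^2$ | $2^{r+3}$ | $\Delta_r/16$ |
| Assumption 3(b) | $x_k$ | $2^{-r}\Delta$ | $q$ | $0$ |

In both cases $f(x^\circ)\le\Delta_0$. Under Assumption 3(a), this follows from (2) at $x^*$. Scheme F uses the stepsize $\gamma_r$, and Scheme A the batch size $b_r$, given by

$$\gamma_r=\min\Big\{\frac1{48},\frac{\Delta_r}{4\bar\sigma^2}\Big\},\qquad b_r=\Big\lceil5\ln q_r+\frac{296\,q_r\sigma^2}{\Delta_r}\Big\rceil.$$

The bounds of Propositions 1 and 2 are affine in $f_0$. They show that an expected error at most $\Delta_r$ at the start of cycle $r$ becomes at most $\Delta_r/2$ at its end. We stop as soon as $\Delta_r\le\varepsilon$.

The cost of cycle $r$ is

$$O\Big(q_r+\frac{q_r\bar\sigma^2}{\Delta_r}\Big)\ \text{ for Scheme F},\qquad O\Big(q_r+\frac{q_r^2\sigma^2}{\Delta_r\ln q_r}\Big)\ \text{ for Scheme A}.$$

Each of these terms grows at least geometrically in $r$, except the constant term $q_r=q$ under Assumption 3(b). Sum over $r$, and select the scheme that realizes the minimum in (21). □

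*Remark 1* Suppose that Assumptions 1 and 3(a) hold, that $\|x^\circ-x^*\|\le R_0$, and that the errors are unbiased with Euclidean variance at most $\sigma_0^2$. Apply Scheme F with the majorant metric $A+(R/R_0)^2I$, for which one can take $\bar\sigma=\sigma_0R_0/R$. Its cost is $O(R^2/\varepsilon+\sigma_0^2R_0^2/\varepsilon^2)$. The first term is measured in the MM metric, the second is that of ordinary stochastic gradient descent, and $\nu/\eta$ does not appear. For this type of noise, an ill-conditioned metric costs nothing in robustness.

### 4.3 Lower bound

**Proposition 3** *Consider the instances of Section 3.5, and assume that $m=\lfloor B^2/144\rfloor\ge1$. There are $d$ and $L$, bounded by a polynomial in $Tm$, with the following property. For every algorithm making fewer than $Tm$ queries, some choice of the hidden data gives $\mathbb EF(\hat x)\ge1/171$.*

*Proof* Draw the pairs $(E_i,v_i)$ independently, with $E_i$ a uniform subspace and $v_i$ uniform on its unit sphere. Count $\hat x$ as a last query, so that there are at most $Tm$ queries. Query number $k$ belongs to *epoch* $J=\lceil k/m\rceil$. Call it *good* if

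$$|\langle v_J,x^J\rangle|\le\tfrac12\|P_Jx^J\|\qquad\text{and}\qquad\|P_ix^i\|\le\frac\delta\rho\|x^i\|\ \text{ for all }i>J.\tag{22}$$

A good point satisfies $\|x^J-4v_J\|^2\ge\|P_Jx^J-4v_J\|^2\ge12$. By Lemma 3, its value is at least $12/1026=2/171$. It is therefore enough to prove that all the queries are good with probability at least $1/2$.

*A simulated oracle.* For query $k$ of epoch $J$, draw fresh standard Gaussian vectors $\xi_k,\xi_k'$ on $E_J$ and set

$$o_k=v_J+\frac B{2\sqrt d}\,\xi_k.$$

The simulator uses only the query $x$, the data (17) with $j=J$, the vector $o_k$ and fresh noise.

If $\|x\|\ge\rho$, it gives the known answer of Lemma 3. Otherwise it tests the first condition in (22), and returns a fixed answer if this condition fails. If it holds, the simulator acts as though $\|P_ix^i\|\le\delta$ for all $i>J$. Under this premise $x$ is blocked at $J$, and the index $j(x)\le J$ is determined by the available data. Lemma 4 then provides $F(x)$ and $A(x)$. For the gradient there are two cases.

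- If $j(x)<J$, the gradient and the law of the noise are both known.
- If $j(x)=J$, the simulator computes $r$ and $\alpha$ from Lemma 4. It returns $r$, with
$$\alpha o_k+\frac B{\sqrt d}\sqrt{1-\alpha^2/4}\;\xi_k'$$
added to block $J$. Given the past and the hidden data, this added vector has the law of $\alpha v_J+\frac B{\sqrt d}\xi$.

Given the past and the hidden data, the true and simulated answers to a good query thus have the same law. The two runs can be coupled up to the first query that is not good. Hence it suffices to bound the probability of such a query in the simulated run.

*Later blocks.* In the simulated run, a query of epoch $J<i$ is independent of $E_i$. Conditionally on this query, $\|P_ix^i\|^2$ has mean $(d/L)\|x^i\|^2$. By Markov's inequality, the second condition in (22) fails for some query with probability at most $T^2m\rho^2d/(\delta^2L)$.

*The current block.* Fix $J$, and condition on all the randomness except $v_J$ and the $m$ vectors $\xi_k$ of epoch $J$. The mean of the corresponding $o_k$ is

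$$\bar o=v_J+\frac\kappa{\sqrt d}\,\bar\xi,\qquad\kappa=\frac B{2\sqrt m}\ge6,$$

where $\bar\xi$ is standard Gaussian on $E_J$. By Chebyshev's inequality, the following holds with probability $1-O(1/d)$: the component of $\bar\xi$ along $v_J$ has norm at most $\sqrt d/48$, and its orthogonal component has norm at least $3\sqrt d/4$. In that case,

$$\frac{|\langle v_J,\bar o\rangle|}{\|\bar o\|}\le\frac{1+\kappa/48}{3\kappa/4}\le\frac14.\tag{23}$$

Given these $o_k$, the density of $v_J$ on the unit sphere of $E_J$ depends only on $\langle v_J,\bar o\rangle$. Condition on the $o_k$ and on this number as well. The component $v^\perp$ of $v_J$ in $E_J\cap\bar o^\perp$ is then uniform on a sphere of radius at most $1$. Each query of the epoch is now a function of the numbers $\langle v^\perp,x^J\rangle$ obtained at the earlier queries of that epoch.

Take $d>m$, and orthonormalize the successive projections of the $x^J$ on $E_J\cap\bar o^\perp$. When a projection is dependent on the previous ones, insert a new orthogonal unit vector by a fixed rule. This produces vectors $u_1,u_2,\dots$, at most $m$ in number, and $u_k$ is a function of the coefficients $\langle v^\perp,u_l\rangle$, $l<k$. By induction, given these coefficients, the rest of $v^\perp$ is uniform on a sphere in the orthogonal complement of $u_1,\dots,u_{k-1}$. Therefore

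$$\mathbb E\sum_k\langle v^\perp,u_k\rangle^2\le\frac m{d-m}.$$

With probability at least $1-16m/(d-m)$, every query of the epoch thus satisfies $|\langle v^\perp,x^J\rangle|\le\frac14\|P_Jx^J\|$. Together with (23), this gives the first condition in (22).

*Conclusion.* For $d\ge2m$, the total probability of failure is at most

$$O\Big(\frac{Tm}d\Big)+\frac{T^2m\rho^2d}{\delta^2L}.$$

Recall that $\rho=1125\,T$ and $\delta=1/(3T)$. Choosing first $d$ and then $L$, both polynomial in $Tm$, makes this probability at most $1/2$. □

**Theorem 2** *There are absolute constants $c>0$ and $q_0$ such that the following holds. Let $q\ge q_0$ and $0<\varepsilon\le\sigma^2\le\bar\sigma^2$, where $\bar\sigma$ may be infinite. There is a dimension $N$, bounded by a polynomial in $q\sigma^2/\varepsilon$, in which every algorithm making at most $c\,\mathcal S(q,\varepsilon)$ queries has $\mathbb Ef(\hat x)>\varepsilon$ on some instance with these properties:*

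*(i) Assumptions 1 and 2 hold, Assumption 3(a) holds with $R^2=q\varepsilon$, and Assumption 3(b) holds with $q$ and $\Delta=50\varepsilon$.*

*(ii) The errors are centered, possibly degenerate, Gaussian vectors. They satisfy $\mathbb E\|e(x)\|^2_{A(x)^{-1}}\le\sigma^2$ and $\mathbb E\|e(x)\|^2_{A(y)^{-1}}\le\bar\sigma^2$ for all $x,y$.*

*(iii) $F$ is coercive with a Lipschitz gradient. The eigenvalues of all the $A(x)$ lie in one compact interval whose endpoints have ratio at most $\bar\sigma^2/\sigma^2$.*

*Proof* Let $\omega=\min\{\bar\sigma^2/\sigma^2,\ q/\ln q\}\ge1$, and set

$$T=\lceil10^{-6}\omega\rceil,\qquad\nu=\frac q{9600},\qquad\lambda=200\varepsilon,\qquad B^2=\frac{\nu\sigma^2}\lambda.$$

Then $T\le\omega$. For $q_0$ large enough, we also have $T(5+2\ln T)\le\nu$ and $B^2\ge144$. Take the instances of Proposition 3 with $x^\circ=0$, and multiply $F$, $A$ and the noise by $\lambda$.

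By (12) and (16), the rescaled instances satisfy $f(0)\le\lambda/4=50\varepsilon$ and, for all $x,y$,

$$\|x^*\|^2_{A(x)}\le48\lambda\nu=q\varepsilon,\qquad\|y-x^*\|^2_{A(x)}\le3078\,\nu f(y)\le2qf(y).$$

The noise lies in a block of weight $\lambda\nu$. Its variance in the metric of the query point is thus at most $\lambda B^2/\nu=\sigma^2$. All the weights lie in $[\lambda\nu/T,\lambda\nu]$, so its variance in any other metric is at most $T\sigma^2\le\bar\sigma^2$. Coercivity follows from (12). The gradient is Lipschitz because $F$ is convex and satisfies (2) with bounded $A$. This proves (i)–(iii).

By Proposition 3, fewer than $Tm$ queries leave an expected error at least $\lambda/171>\varepsilon$ on one of these instances. Finally, $Tm\ge10^{-6}\omega B^2/288$, which is an absolute constant times $\omega q\sigma^2/\varepsilon=\mathcal S(q,\varepsilon)$. □

For a class of instances, let $\mathcal N(\varepsilon)$ be the least $n$ such that, in every dimension, some algorithm with $n$ queries achieves $\mathbb Ef(\hat x)\le\varepsilon$ on the whole class.

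**Corollary 1** *For the class defined by Assumptions 1, 2 and 3(a), and for $0<\varepsilon\le\min\{\sigma^2,R^2/q_0\}$,*

$$\mathcal N(\varepsilon)\asymp\min\Big\{\frac{\bar\sigma^2R^2}{\varepsilon^2},\ \frac{\sigma^2R^4}{\varepsilon^3\ln(R^2/\varepsilon)}\Big\}.\tag{24}$$

*For the class defined by Assumptions 1, 2 and 3(b), and for $q\ge q_0$, $0<\varepsilon\le\Delta/50$ and $\varepsilon\ln(\Delta/\varepsilon)\le\sigma^2$,*

$$\mathcal N(\varepsilon)\asymp\min\Big\{\frac{q\bar\sigma^2}\varepsilon,\ \frac{q^2\sigma^2}{\varepsilon\ln q}\Big\}.\tag{25}$$

*Proof* In these ranges, the first terms in Theorem 1 are at most $q\sigma^2/\varepsilon\le\mathcal S(q,\varepsilon)$, with $q=R^2/\varepsilon$ in the first case. Theorem 2 gives the reverse bounds. □

For fixed $R$ and $\sigma>0$, and $\bar\sigma=+\infty$, inverting (24) gives a minimax error of order $(\sigma^2R^4/(n\ln n))^{1/3}$ as $n\to\infty$.

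By Theorem 2(ii)–(iii), the same formulas hold for the class described by $\mathbb E\|e(x)\|^2_{A(x)^{-1}}\le\sigma^2$ and a bound on the ratio $\nu/\eta$, with $\bar\sigma^2=(\nu/\eta)\sigma^2$. In that class, a trade-off of the kind suggested in [5] holds for every algorithm. The cost of the noise grows linearly in $\nu/\eta$ until this ratio reaches $q/\ln q$, and then it stops growing.

### 4.4 Link to existing works

For a constant metric one has $\bar\sigma=\sigma$, and (24)–(25) reduce to the classical noise terms [10, 13, 15]. When $\nu/\eta$ is bounded, these Euclidean results also give the noise term $(\nu/\eta)\sigma^2R^2/\varepsilon^2$. Theorem 2 identifies the range in which this loss is unavoidable. Theorem 1 removes it when $\bar\sigma$ is comparable to $\sigma$.

The rates for stochastic MM in [5, 14], and for stochastic quasi-Newton methods in [3, 4], are expressed through global Euclidean constants. Stochastic Bregman methods can handle noise measured in a local norm [7], but their metrics derive from a single mirror map, which MM metrics need not do. The work [17] quantifies the statistical loss of stochastic gradient descent with a poorly chosen fixed preconditioner. The closest impossibility result that we know is that of Dragomir, Taylor, d'Aspremont and Bolte [8], which rules out acceleration for noiseless Bregman methods. We are not aware of an earlier minimax analysis of gradient noise under point-dependent quadratic majorants.

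Several ingredients of our proofs have known origins. Scheme F combines the pull towards an anchor used in Katyusha [1] with the observation of [11] that one quadratic upper bound at the minimizer suffices for a $1/n$ rate. Scheme A builds on estimate sequences [16], quadratic averaging [9] and the aggregation of surrogates in [14]. The restarts follow [10].

The hard function is a relative of the chains of Nemirovski and Yudin [15] and of their smoothed versions [12]. Hiding a chain by random rotations is standard [18], and placing the noise on its next link is an idea of [2]. The specific features here are the variable smoothing in (9), which yields the small sum (11), and the cones inside hidden subspaces. These cones allow Gaussian noise to replace the rare, large errors used in [2].

## 5 Application to SABRINA

### 5.1 Near-optimality under a local variance bound

Let Assumptions 1, 2 and 3(b) hold. Convexity and the growth condition give $\|\nabla_k\|^2_{A_k^{-1}}\ge f_k/(2q)$. For iteration (3) with $\gamma_k\le1/2$, inequalities (2) and (6) then yield

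$$\mathbb E_kf_{k+1}\le\Big(1-\frac{\gamma_k}{4q}\Big)f_k+\frac{\gamma_k^2\sigma^2}2.$$

With $x_0=x^\circ$ and $\gamma_k=8q/(k+16q)$, the usual induction [3] gives

$$\mathbb Ef_k\le\frac{\max\{16q\Delta,\ 32q^2\sigma^2\}}{k+16q}.$$

For a constant metric, the optimal noise term is linear in $q$, so the factor $q^2$ might look like a weakness of this argument. By (25), when $\bar\sigma^2\ge q\sigma^2/\ln q$, no algorithm improves this noise term by more than a factor of order $\ln q$.

### 5.2 Suboptimality under identically distributed noise

When $\bar\sigma=\sigma$, Scheme F has error $O(n^{-1/2})$ for fixed $R$ and $\sigma$. Iteration (3) does not, even in the plane and with a continuous, well-conditioned metric. The reason is that a varying metric can turn centered fluctuations of one coordinate into a drift of another.

**Theorem 3** *For every $n\ge1$ there is an instance on $\mathbb R^2$ satisfying Assumptions 1, 2 and 3(a), with $R=4$, $\sigma^2=\bar\sigma^2=1/2$, i.i.d. Gaussian errors and a continuous metric $\frac43I\preceq A\preceq4I$, such that the following holds. For all deterministic stepsizes $\gamma_k\in(0,1]$, every deterministic convex combination $\hat x$ of the iterates $x_0=x^\circ,\dots,x_n$ of (3) satisfies*

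$$\mathbb Ef(\hat x)\ge\frac1{30}\,n^{-1/3}.$$

*Proof* Put $\epsilon=n^{-1/3}/12$ and $\lambda=6\epsilon$. Write $x=(a,y)$, and take $x^\circ=(0,2)$ and $e_k=(\xi_k,0)$ with $\xi_k$ standard normal. Define

$$F(a,y)=\tfrac12a^2+\psi(y),\qquad\psi(y)=\epsilon\big(\sqrt{1+y^2}-1\big),$$

$$A(x)^{-1}=\frac12\begin{pmatrix}1&-\vartheta(a)\\-\vartheta(a)&1\end{pmatrix},\qquad\vartheta(a)=\frac a{2\max\{|a|,\epsilon\}}.$$

Since $\nabla^2F\preceq I$ and $|\vartheta|\le1/2$, the instance has the stated properties. With $h_k=\gamma_k/2\le1/2$, iteration (3) reads

$$\begin{aligned}a_{k+1}&=(1-h_k)a_k-h_k\xi_k+h_k\vartheta(a_k)\psi'(y_k),\\ y_{k+1}&=y_k+h_k\vartheta(a_k)(a_k+\xi_k)-h_k\psi'(y_k).\end{aligned}$$

Since $|\vartheta\psi'|\le\epsilon/2$, the variable $a_k$ stays within $\epsilon/2$ of a centered Gaussian variable whose variance satisfies $V_0=0$ and $V_{k+1}=(1-h_k)^2V_k+h_k^2$. Using $a\vartheta(a)\ge(|a|-\epsilon)/2$ and $|\psi'|\le\epsilon$, we get

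$$\mathbb Ey_{k+1}-\mathbb Ey_k\ge h_k\big(\tfrac13\sqrt{V_k}-2\epsilon\big)=\tfrac13h_k(\sqrt{V_k}-\lambda).\tag{26}$$

Let $\Phi(V)=\min\{V/(9\lambda),\lambda\}$. We claim that

$$h_k(\sqrt{V_k}-\lambda)+\Phi(V_{k+1})-\Phi(V_k)\ge-\tfrac94\lambda^3.\tag{27}$$

We use $V_{k+1}\ge(1-2h_k)V_k+h_k^2$ and distinguish three cases.

- If $V_k\ge9\lambda^2$, the first term is at least $2h_k\lambda$, and $\Phi$ decreases by at most $2h_k\lambda$.
- If $V_k<9\lambda^2$ and $V_{k+1}\le9\lambda^2$, then $2V_k/(9\lambda)\le\sqrt{V_k}$. The left side of (27) is at least $h_k^2/(9\lambda)-h_k\lambda\ge-\frac94\lambda^3$.
- If $V_k<9\lambda^2<V_{k+1}$, then $\Phi$ increases. Either $V_k\ge\lambda^2$ and the first term is nonnegative, or $\Phi$ increases by at least $8\lambda/9\ge h_k\lambda$.

Summing (27) and using (26) gives, for all $k\le n$,

$$\mathbb Ey_k\ge2-\tfrac13\big(\tfrac94n\lambda^3+\lambda\big)\ge1.$$

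The second coordinate of $\hat x$ thus has mean at least $1$. By Jensen's inequality, $\mathbb Ef(\hat x)\ge\psi(1)=(\sqrt2-1)\epsilon\ge n^{-1/3}/30$. □

## 6 Conclusion

We have determined, up to absolute constants, the dimension-free sample complexity of convex minimization with quadratic majorants, at accuracies where the noise dominates. If the noise has comparable size in all the metrics, a varying metric has no statistical cost, although the direct iteration (3) can fail to achieve this. If the noise is controlled only in the metric of the query point, the optimal rate drops to $(n\ln n)^{-1/3}$ for every algorithm.

Our lower bound uses a dimension that grows polynomially with the number of samples, and a metric that is discovered through queries. The complexity in a fixed dimension, or when the whole map $A$ is known in advance, remains open. Our schemes also solve full linear systems, and it would be useful to know whether low-dimensional subspace steps can achieve the same bounds.
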